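\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\gbinom}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator*{\avg}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Delivery Exponents for Coded Caching via\\ Projective Geometries of Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Krishnan's caching scheme, the $K$ users are the $t$-dimensional subspaces of $\fq^k$, the subfiles are the subspaces of codimension $c$, and a user misses the subfiles that contain it. For fixed $q,t,c$ the known delivery has rate $\Theta(K)$. We ask how far this can be lowered when there are at least $K$ files. For $t=1$, we prove that every linear delivery in characteristic zero, of any block length, has rate $\Omega(K^{2^{-c}})$. We also construct a linear delivery of rate $K^{2^{-c}+O(1/k+1/\log p)}$, where $p$ is the characteristic of $\fq$. It works over every field of characteristic other than $p$. For general $t$, its exponent as $k,p\to\infty$ is $1-\gamma/t$, where $2\gamma$ is the expected number of fair coin tosses needed to see $t$ heads or $c$ tails. We show that this is the optimal exponent for clique cover delivery when $q$ is prime, $k\to\infty$ and $\log k=o(\log q)$. For linear delivery over arbitrary fields, with $q,t,c$ fixed, we obtain the lower bound $\Omega(K^{q^{-tc}})$.
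\end{abstract}

\section{Introduction}
In the coded caching problem of Maddah-Ali and Niesen \cite{MaN}, a server holds $N$ files and broadcasts to $K$ users, each of whom can store $M$ files' worth of data. Every file is cut into $F$ subfiles, some of which are cached before the demands are known. The \textit{rate} $R$ is the length of the later broadcast, measured in files, for the worst demand. At a fixed ratio $M/N$, the scheme of \cite{MaN} has bounded rate but needs $F$ exponential in $K$. This has prompted a search for structured caching schemes with small $F$.

Krishnan \cite{Kri} proposed one based on projective geometry. Let $t,m,c$ be positive integers and $k=t+m+c$. The users are the $t$-dimensional subspaces of $\fq^k$, and the subfiles are indexed by the subspaces of dimension $m+t$, that is, of codimension $c$. A user caches every subfile that does not contain it. When $q,t,c$ are fixed, the uncached fraction tends to $q^{-tc}$ and $F=\Theta(K^{c/t})$. The delivery of \cite{Kri}, which comes from a clique cover, then has rate $\Theta(K)$. The same rate appears for this scheme in the later work \cite{CKSB}. The explicit lower bounds of \cite{Kri,CKSB} stay bounded as $K$ grows when $t\le c$, so they leave the exponent of the best rate anywhere in $[0,1]$.

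For $t=c=1$, the cliques available to such a delivery are the \textit{matching vector families} of $\fq^k$. Over a large prime field the largest has size $q^{k/2+O(1)}$ \cite{DGY,YGK,BDL}. Large induced matchings between points and lines were recently constructed in \cite{HPVZ}, which also discusses hyperplanes. Table \ref{known} collects the results closest to ours.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Source & Setting & Result\\
\hline
\cite{Kri,CKSB} & clique cover; $q,t,c$ fixed & $R=\Theta(K)$ is achievable\\
\hline
\cite{Kri} & any delivery; $N\ge K$ & $RF\ge (K+F)(1-\frac MN)-1$\\
\hline
\cite{DGY,YGK} & $t=c=1$; $q$ prime, large in terms of $k$ & largest clique has size $q^{k/2+O(1)}$\\
\hline
\end{tabular}
\caption{Earlier results}
\label{known}
\end{table}

Our main result concerns $t=1$, where $F$ is about $K^c$. For geometries of large dimension and characteristic, the best linear delivery over $\mathbb C$ has rate $K^{2^{-c}+o(1)}$. Each further factor of $K$ in the subpacketization thus takes a square root of the rate, and does no more. Schemes over $\mathbb C$ account for all clique covers, and for all linear schemes that exist in infinitely many characteristics (Remark \ref{charzero}).

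Section \ref{model} sets up linear delivery and defines the constant $\gamma=\gamma(t,c)$ of the abstract. Section \ref{converse} proves the lower bound in characteristic zero, which is the main technical step. Section \ref{other} gives lower bounds for clique covers and for arbitrary fields. Section \ref{scheme} constructs the delivery, and Section \ref{analysis} compares it with the lower bounds. Table \ref{new} shows the outcome.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
Delivery & Regime ($t,c$ fixed, $k\to\infty$, $N\ge K$) & Best rate\\
\hline
Linear over $\mathbb C$ & $t=1$, $p\to\infty$ & $K^{2^{-c}+o(1)}$\\
\hline
Linear over $\mathbb C$ & $c=1$, $p\to\infty$ & $K^{1-(1-2^{-t})/t+o(1)}$\\
\hline
Clique cover & $q$ prime, $\log k=o(\log q)$ & $K^{1-\gamma/t+o(1)}$\\
\hline
Linear, characteristic $\ne p$ & $p\to\infty$ & $\le K^{1-\gamma/t+o(1)}$\\
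\hline
Linear over $\mathbb C$ & $q$ fixed & $\Omega(K^{2^{-c}})$\\
\hline
Linear over any field & $q$ fixed & $\Omega(K^{q^{-tc}})$\\
\hline
\end{tabular}
\caption{Results of this work for the caching scheme of \cite{Kri}}
\label{new}
\end{table}

\textit{Notations and Terminology: }
Throughout, $q=p^h$ with $p$ prime, and $N\ge K$. Implied constants depend only on $t$ and $c$, unless $q$ is said to be fixed. We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for unit vectors, and $\avg$ for a uniform average. The standard bilinear form over $\fq$ is $\langle\cdot,\cdot\rangle$, and $\psi$ is a nontrivial additive character of $\fq$. For complex matrices, $A^\dagger$ is the adjoint, $\|A\|$ the operator norm, $\|A\|_2$ the Frobenius norm, and $\preceq$ the positive semidefinite order. For Hermitian $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues with zero.

\section{Projective Geometry based Caching and Linear Delivery}
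\label{model}
The uncached subfiles form the edge set
\[
\EE=\{(V,Y): V\subseteq Y\subseteq\fq^k,\ \dim V=t,\ \codim Y=c\}
\]
of a bipartite graph. Let $D=|\EE|/K$ be the degree of a user. Since $q^{(a-b)b}\le\gbinom ab\le q^{(a-b+1)b}$, we have
\begin{equation}
\label{sizes}
K=\gbinom kt=q^{tk+O(1)},\qquad F=\gbinom kc=q^{ck+O(1)},\qquad \frac{|\EE|}F=\gbinom{k-c}t=q^{tk+O(1)}.
\end{equation}
Let each subfile be a vector in $\FF^s$, where the field $\FF$ need not be related to $\fq$. For $e=(V,Y)\in\EE$, let $W_e$ be subfile $Y$ of the file demanded by $V$. The next definition is the block form of the minrank condition of index coding \cite{BBJK}.

\begin{definition}
A \underline{linear scheme} over $\FF$, of block length $s$ and length $r$, consists of matrices $T_e\in\FF^{r\times s}$ and $U_e\in\FF^{s\times r}$ for $e\in\EE$. For all edges $e=(V,Y)$ and $e'=(V',Y')$ with $V\subseteq Y'$, they must satisfy
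\begin{equation}
\label{fit}
U_eT_{e'}=\begin{cases}I&\text{if }e=e',\\0&\text{otherwise.}\end{cases}
\end{equation}
The scheme has rate $R=r/(sF)$ and \underline{gain} $g=K(1-\frac MN)/R=s|\EE|/r$.
\end{definition}

The server sends $\sum_eT_eW_e$. User $V$ subtracts the terms it has cached and applies $U_e$. Every linear encoder gives such a scheme. To see this, take distinct demands and set all subfiles other than the $W_e$ to zero, so that the broadcast has the form $\sum_e T_eW_e$. When the subfiles cached at $V$ are also zero, the broadcast must determine $W_e$ for each edge $e$ at $V$. It then does so linearly, which gives $U_e$.

A \textit{clique cover scheme} \cite{YTCC,Kri} partitions $\EE$ into induced matchings and sends one sum for each. It is a linear scheme with $s=1$ over every field, and its gain is the average size of the matchings.

\begin{remark}
\label{charzero}
For given $q,k,t,c,s,r$, the equations (\ref{fit}) have integer coefficients. If they have no complex solution, the Nullstellensatz puts a nonzero integer in the ideal they generate over $\mathbb Z$. A lower bound over $\mathbb C$ therefore holds over all fields of characteristic zero. It also holds over all finite fields whose characteristic is large enough in terms of $q,k,s$.
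\end{remark}

\begin{remark}
\label{duality}
The map $(V,Y)\mapsto(Y^\perp,V^\perp)$ takes $\EE$ to the edge set with $t$ and $c$ exchanged. Transposing (\ref{fit}) shows that the encoders $U_e^{\mathsf T}$ and decoders $T_e^{\mathsf T}$ form a scheme for that edge set, with the same gain.
\end{remark}

Our exponents are built from the numbers
\[
\omega_{ij}=\binom{i+j-2}{i-1}2^{-(i+j-1)},\qquad \gamma(t,c)=\sum_{i=1}^t\sum_{j=1}^c\omega_{ij}.
\]
Thus $\gamma(1,c)=\gamma(c,1)=1-2^{-c}$ and $\gamma(2,2)=5/4$. A sequence of fair coin tosses passes through $i-1$ heads and $j-1$ tails with probability $2\omega_{ij}$. Hence $2\gamma(t,c)$ is the expected number of tosses needed to see $t$ heads or $c$ tails.

\begin{lemma}
\label{coins}
Let $\pi_{ij}$ be the probability that the $i$th head precedes the $j$th tail. Then
\begin{equation}
\label{hook}
\sum_{j'\le j}\omega_{ij'}=\pi_{ij},\qquad \sum_{i'\le i}\omega_{i'j}=1-\pi_{ij}.
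\end{equation}
Moreover, $\nu+\gamma(t-\nu,c)+\gamma(t,c-\nu)\le2\gamma(t,c)$ for $1\le\nu\le\min(t,c)$.
\end{lemma}
\begin{IEEEproof}
The number $\omega_{ij}$ is the probability that the $i$th head follows exactly $j-1$ tails. It is also the probability that the $j$th tail follows exactly $i-1$ heads. This gives (\ref{hook}). As $\pi_{ij}$ decreases in $i$ and increases in $j$, we get $\gamma(t,c)-\gamma(t-\nu,c)\ge\nu\pi_{tc}$ and $\gamma(t,c)-\gamma(t,c-\nu)\ge\nu(1-\pi_{tc})$. Add the two inequalities.
\end{IEEEproof}

\section{Lower bound on rate of linear delivery in characteristic zero}
\label{converse}
We begin from an idea of Forster \cite{For}, which is to rescale a low-rank matrix until a spectral estimate applies to it. Here the decoders must be well spread, not only in $\fq^k$, but inside all subspaces of codimension at most $c$ at once. We show that each unit of codimension at most squares a suitable measure of concentration. A fixed point argument then supplies one rescaling that serves all $c$ levels.

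Let $\mathcal X=(\fq^k)^t$. A subspace of codimension at most $c$ lies in at most $\ell=q^{c^2}$ subspaces. Put $C=4^{c+1}\ell^3q^{2tc}$. Given complex $d\times r$ matrices $w=(w_x)_{x\in\mathcal X}$ and a subspace $Z$, let
\[
A_Z=I+\avg_{x\in Z^t}w_x^\dagger w_x .
\]
We use tuples $G$ consisting of a $d\times d$ matrix $G_x$ for each $x\in\mathcal X$ and one $r\times r$ matrix $G_\infty$. Operations and inequalities on tuples are taken componentwise, and
\[
\tau(G)=\tr G_\infty+\avg_{x\in\mathcal X}\tr G_x .
\]

\begin{lemma}
\label{key}
There are $r\times r$ matrices $B_Z\succeq0$, indexed by the subspaces of codimension at most $c$ and depending continuously on $w$, with the following properties.
\begin{itemize}
\item[(a)] If $\codim Y=c$, then $A_Y^{-1}\preceq2\cdot4^c\sum_{Z\supseteq Y}B_Z$.
\item[(b)] If $w_xa=0$ for all $x$, then $B_Za=0$ for all $Z\ne\fq^k$.
\item[(c)] For $0\le j\le c$, define the tuple $G_j$ by
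\[
G_{j,x}=\sum_{Z:\ \codim Z\le j,\ x\in Z^t}w_xB_Zw_x^\dagger,\qquad G_{j,\infty}=\sum_{Z:\ 1\le\codim Z\le j}B_Z .
\]
Then $\tau(G_0)\le r$, and $\tau(G_j)\le\tau(G_{j-1})+C\,\tau(G_{j-1}^2)$ for $j\ge1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix \ref{app}.
\end{IEEEproof}

To iterate (c) we need bounds on the norms of the $G_j$. The next lemma obtains them by damping a few directions at each user.

\begin{lemma}
\label{scaling}
Let $(u_x)_{x\in\mathcal X}$ be complex $d\times r$ matrices and let $\theta_0,\dots,\theta_c>0$. There are matrices $S_x\succeq I$ such that, for $w_x=S_x^{-1/2}u_x$, the tuple $\Phi=\sum_{j=0}^cG_j/\theta_j$ satisfies
\[
\Phi\preceq2I,\qquad \rank(S_x-I)\le\tr\Phi_x+\tr\Phi_\infty\quad\text{for all }x\in\mathcal X.
\]
\end{lemma}
\begin{IEEEproof}
For a tuple $\Gamma\succeq0$, put
\[
S_x=I+\Gamma_x+u_x\Gamma_\infty u_x^\dagger,\qquad w_x=S_x^{-1/2}u_x .
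\]
Then $w$ lies in the compact set given by $\|w_x\|\le\|u_x\|$. On this set $\Phi$ is continuous, so $\Phi\preceq\beta I$ for some $\beta$. For each positive integer $\lambda$, the map $\Gamma\mapsto\lambda(\Phi-I)_+$ sends the compact convex set $\{0\preceq\Gamma\preceq\lambda\beta I\}$ continuously into itself. By Brouwer's theorem it has a fixed point. There, the rank of a component of $\Gamma$ is the number of eigenvalues above $1$ in the same component of $\Phi$. That number is at most the trace, which gives the rank bound.

Suppose that $\Phi\preceq2I$ fails at the chosen fixed point for every $\lambda$. Then some component of $\Phi$ has a unit eigenvector $a$ with eigenvalue above $2$. It is an eigenvector of the same component of $\Gamma$, with eigenvalue above $\lambda$. Pass to a subsequence on which the component is constant and both $w$ and $a$ converge.

If the component is $x\in\mathcal X$, then
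\[
\|w_x^\dagger a\|^2\le\|u_x\|^2\,a^\dagger(I+\Gamma_x)^{-1}a\le\|u_x\|^2/\lambda .
\]
In the limit $w_x^\dagger a=0$, so $a^\dagger\Phi_xa=0$. If the component is $\infty$, then $\lambda w_xaa^\dagger w_x^\dagger\preceq w_x\Gamma_\infty w_x^\dagger\preceq I$ for all $x$. In the limit $w_xa=0$ for all $x$, so $a^\dagger\Phi_\infty a=0$ by Lemma \ref{key}(b). In both cases continuity says that the limiting value is at least $2$, a contradiction.
\end{IEEEproof}

\begin{theorem}
\label{main}
Every linear scheme over $\mathbb C$, of any block length, satisfies
\[
\log_qg\le k\cdot\min\{t(1-2^{-c}),\ c(1-2^{-t})\}+O(1).
\]
In particular, $R\ge q^{-O(1)}K^{2^{-c}}$.
\end{theorem}
\begin{IEEEproof}
By Remark \ref{duality}, it is enough to prove the bound with $t(1-2^{-c})$. Choose one ordered basis for each user. This identifies the users with a set $\mathcal U\subseteq\mathcal X$, and $|\mathcal X|/|\mathcal U|\le q^{t^2}$. Let $d=sD$. For $x\in\mathcal U$, form the $d\times r$ matrix $u_x$ by stacking the decoders $U_e$ of the edges at $x$. For other $x$ put $u_x=0$.

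Multiplying all $U_e$ by a large scalar and dividing all $T_e$ by it, we may assume that each column $v$ of each $T_e$ has $\|v\|^2\le1/|\mathcal X|$. By (\ref{fit}), for every $x\in\mathcal U$ and $i\in[d]$ there are a subfile $Y$ with $x\in Y^t$ and such a column $v$ with
\begin{equation}
\label{isolate}
u_xv=\mathbf e_i,\qquad u_{x'}v=0\quad\text{for all }x'\in Y^t\setminus\{x\}.
\end{equation}
In particular $r\ge d$.

Put $\alpha=2(c+1)q^{t^2}$, and apply Lemma \ref{scaling} with
\[
\theta_0=\alpha r/d,\qquad\theta_j=3C\theta_{j-1}^2 .
\]
Then $G_j\preceq2\theta_jI$ for every $j$. Lemma \ref{key}(c) gives
\[
\tau(G_j)\le(1+2C\theta_{j-1})\tau(G_{j-1})\le3C\theta_{j-1}\tau(G_{j-1}).
\]
Hence $\tau(G_j)/\theta_j\le\tau(G_{j-1})/\theta_{j-1}\le\dots\le d/\alpha$, and $\tau(\Phi)\le(c+1)d/\alpha$. The average of $\rank(S_x-I)$ over $x\in\mathcal U$ is therefore at most $q^{t^2}\tau(\Phi)\le d/2$. So some $x\in\mathcal U$ has $\tr S_x^{-1}\ge d/2$, and for this $x$ some $i$ has $\mathbf e_i^\dagger S_x^{-1}\mathbf e_i\ge1/2$.

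Take $Y$ and $v$ from (\ref{isolate}) for this $x$ and $i$. We have $1/2\le\|w_xv\|^2\le1$, while $w_{x'}v=0$ for the other $x'\in Y^t$. Thus
\[
v^\dagger A_Yv\le\|v\|^2+\frac1{|Y|^t}\le\frac{2q^{tc}}{|\mathcal X|}.
\]
On the other hand, Lemma \ref{key}(a) gives $w_xA_Y^{-1}w_x^\dagger\preceq2\cdot4^cG_{c,x}\preceq4^{c+1}\theta_cI$. Combining the two,
\[
\frac12\le\|w_xv\|^2\le\|w_xA_Y^{-1/2}\|^2\,v^\dagger A_Yv\le4^{c+1}\theta_c\,\frac{2q^{tc}}{|\mathcal X|}.
\]
It follows that
\[
q^{tk}=|\mathcal X|\le4^{c+2}q^{tc}\theta_c\le3C\theta_c=(3C\alpha r/d)^{2^c}.
\]
Since $K\le q^{tk}$, we conclude that $g=Kd/r\le3C\alpha\,q^{tk(1-2^{-c})}$. Finally $3C\alpha=q^{O(1)}$, and the bound on $R$ follows from (\ref{sizes}).
\end{IEEEproof}

\section{Lower bounds for clique covers and for arbitrary fields}
\label{other}
For clique covers we can do better than Theorem \ref{main} when $t,c\ge2$. The proof extends to matrices the character sum argument used for matching vector families in \cite{BDL}.

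\begin{theorem}
\label{clique}
Every induced matching in $\EE$ has at most $(2q^{tc})^{t+c}q^{k\gamma(t,c)}$ edges. Hence every clique cover scheme has $\log_qg\le k\gamma(t,c)+O(1)$.
\end{theorem}
\begin{IEEEproof}
Let $\mu(t,c)$ be the greatest length of a list of pairs $(X_i,Y_i)\in\fq^{t\times k}\times\fq^{c\times k}$ in which $X_iY_j^{\mathsf T}=0$ exactly when $i=j$. An induced matching gives such a list, by taking bases of its users and of the annihilators of its subfiles. We bound $\mu(t,c)$ by induction on $t+c$, starting from $\mu(t,0)=\mu(0,c)=1$.

Put $J=2q^{tc}$ and take a list of length $\mu=\mu(t,c)$. We may assume $\mu>J$. Then
\[
\sum_{A\in\fq^{t\times c}}\avg_{i,j}\psi\bigl(\tr(A^{\mathsf T}X_iY_j^{\mathsf T})\bigr)=\frac{q^{tc}}{\mu}<\frac12 .
\]
The term $A=0$ equals $1$, so the term of some $A$ of rank $\nu\ge1$ has modulus at least $1/J$. Multiply all $X_i$ on the left by one invertible matrix, and all $Y_j$ by another, to bring this term to the form $\avg_{i,j}\psi(\langle\xi_i,\zeta_j\rangle)$. Here $\xi_i,\zeta_j\in\fq^{\nu k}$ are the first $\nu$ rows of $X_i$ and $Y_j$. Let $f_1,f_2$ be their distributions. By the Cauchy--Schwarz inequality and Parseval's identity,
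\[
J^{-2}\le q^{\nu k}\sum_\xi f_1(\xi)^2\sum_\zeta f_2(\zeta)^2\le q^{\nu k}\max f_1\max f_2 .
\]
If $\xi_i=\xi_j$, the first $\nu$ rows of $X_iY_j^{\mathsf T}$ vanish. So the indices sharing one value of $\xi_i$ give a list for $(t-\nu,c)$ once those rows are deleted. Thus $\max f_1\le\mu(t-\nu,c)/\mu$, and likewise $\max f_2\le\mu(t,c-\nu)/\mu$. By induction and Lemma \ref{coins},
\[
\mu^2\le J^2q^{\nu k}\mu(t-\nu,c)\,\mu(t,c-\nu)\le J^{2(t+c)}q^{2k\gamma(t,c)},
\]
as required.
\end{IEEEproof}

The proof of Theorem \ref{main} uses positivity and says nothing about a fixed finite field. There we use the standard entrywise product bound for minrank (see \cite[Lemma 2.2]{Hav}). The first case below is the familiar $p$-rank argument \cite{BlM,DGY}. The second uses the following fact \cite[Corollary 11]{KLSS}, which refines a construction of \cite{ABS}. For $a\ge b\ge1$, some subset of $\fq^a$ of size less than $q^{a(1-q^{-b})+b+1}$ contains a translate of every $b$-dimensional subspace.

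\begin{proposition}
\label{anyfield}
A linear scheme over $\FF$ has $g\le(tk+1)^{tc(q-1)}$ if $\FF$ has characteristic $p$, and $g\le q^{tk(1-q^{-tc})+tc+1}$ otherwise. For fixed $q,t,c$, every linear scheme over every field therefore has $R=\Omega(K^{q^{-tc}})$.
\end{proposition}
\begin{IEEEproof}
We may take $\FF$ algebraically closed. Suppose that $H$ is a matrix over $\FF$ with $H(V,Y)\ne0$ exactly when $V\subseteq Y$. By (\ref{fit}), the matrix with blocks $H(V,Y')U_eT_{e'}$ is diagonal and invertible. Its rank $s|\EE|$ is at most $r\cdot\rank H$, so $g\le\rank H$.

Let $x=(x_1,\dots,x_t)$ be a basis of $V$ and $(y_1,\dots,y_c)$ a basis of $Y^\perp$. In characteristic $p$, take $H(V,Y)=\prod_{i,j}(1-\langle x_i,y_j\rangle^{q-1})$. Each column is a polynomial of degree at most $tc(q-1)$ in the $tk$ entries of $x$, which gives the first bound.

In other characteristics, take $\psi$ with values in $\FF$, and let $\mathcal K\subseteq\fq^{tk}$ be the set described above for $b=tc$. Choose a translate $\mathcal K_Y\subseteq\mathcal K$ of $(Y^\perp)^t$ and put $H(V,Y)=\sum_{\xi\in\mathcal K_Y}\psi(\langle\xi,x\rangle)$. This equals $q^{tc}$ times a root of unity if $V\subseteq Y$, and is zero otherwise. Clearly $\rank H\le|\mathcal K|$.
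\end{IEEEproof}

\section{A Delivery Scheme based on Shared Digits}
\label{scheme}
We first serve a subset of the edges and then move that subset around. Say that a matrix $\Psi\in\FF^{\PP\times\PP}$ \textit{fits} $\PP\subseteq\EE$ if its diagonal entries are $1$, and $\Psi(e,e')=0$ for all distinct $e=(V,Y)$ and $e'=(V',Y')$ with $V\subseteq Y'$.

\begin{lemma}
\label{cover}
If $\Psi$ fits a nonempty set $\PP$, there is a linear scheme over $\FF$ with $s=1$ and
\[
g\ge\frac{|\PP|}{(1+\ln|\EE|)\rank\Psi}.
\]
If $\PP$ is an induced matching, there is a clique cover scheme with $g\ge|\PP|/(1+\ln|\EE|)$.
\end{lemma}
\begin{IEEEproof}
The group $GL_k(\fq)$ preserves containment and is transitive on $\EE$. Take $\lfloor(|\EE|/|\PP|)\ln|\EE|\rfloor+1$ independent random images of $\PP$. The expected number of uncovered edges is below $1$, so some choice covers $\EE$. Assign each edge to one image containing it. Each part is fitted by a principal submatrix of $\Psi$, and the direct sum of these submatrices fits $\EE$. A rank factorization of the direct sum gives (\ref{fit}). If $\PP$ is an induced matching, so is each part.
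\end{IEEEproof}

\subsection{Construction of the edge set}
Confining integer vectors to a sphere is Behrend's device \cite{Beh}, and it is also how large matching vector families are made \cite{DGY}. We use a $t\times c$ array of such vectors. Each row of the array is read as the digits of a basis vector of the user. Each column is read as the digits of an equation of the subfile.

Let $n=hm$ and let $1\le Q\le p$ be real. For $(i,j)\in[t]\times[c]$, put
\[
b_{ij}=\lfloor Q^{\omega_{ij}}\rfloor,\qquad L_{ij}=\prod_{j'<j}b_{ij'},\qquad L'_{ij}=\prod_{i'<i}b_{i'j}.
\]
By (\ref{hook}),
\begin{equation}
\label{budget}
(L_{ij}b_{ij})(L'_{ij}b_{ij})\le Q .
\end{equation}
A vector $\delta\in\mathbb Z^n$ with $\|\delta\|^2\le8n$ has $\|\delta\|_1<3n$, so there are at most $2^n\binom{4n}n\le32^n$ such vectors. We can therefore choose greedily a set $\mathcal D_{ij}\subseteq\{0,\dots,b_{ij}-1\}^n$ whose points have pairwise squared distances above $8n$, with
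\[
|\mathcal D_{ij}|\ge(b_{ij}/32)^n\ge(Q^{\omega_{ij}}/64)^n .
\]
For an array $a=(a_{ij})\in\prod_{i,j}\mathcal D_{ij}$, define
\[
x_{ij}=\sum_{j'\le j}L_{ij'}a_{ij'},\qquad y_{ij}=\sum_{i'\le i}L'_{i'j}a_{i'j},\qquad x_i=x_{ic},\qquad y_j=y_{tj},
\]
with $x_{i0}=y_{0j}=0$. The entries of $x_{ij}$ lie in $[0,L_{ij}b_{ij})$ and those of $y_{ij}$ lie in $[0,L'_{ij}b_{ij})$. The \textit{type} of $a$ is the list, over all $(i,j)$, of
\begin{equation}
\label{type}
\|a_{ij}\|^2,\qquad a_{ij}\cdot y_{i-1,j},\qquad (x_i-x_{ij})\cdot y_{ij}\bmod p .
\end{equation}
By (\ref{budget}), the first two are integers in $[0,np)$. So there are at most $(n^2p^3)^{tc}\le(4^np^3)^{tc}$ types. Let $\PP$ be a largest set of arrays of one type. With $\gamma=\gamma(t,c)$,
\begin{equation}
\label{count}
|\PP|\ge Q^{\gamma n}\,2^{-8tcn}p^{-3tc}.
\end{equation}

We now turn arrays into edges. Choose two ${\mathbb F}_p$-bases of $\fq^m$ that are dual under $\mathrm{Tr}\langle\cdot,\cdot\rangle$, where $\mathrm{Tr}$ is the trace to ${\mathbb F}_p$. For $x,y\in\mathbb Z^n$, let $\overline x$ have coordinates $x\bmod p$ in the first basis, and let $\underline y$ have coordinates $y\bmod p$ in the second. Then $\mathrm{Tr}\langle\overline x,\underline y\rangle=x\cdot y\bmod p$. In $\fq^k=\fq^t\oplus\fq^c\oplus\fq^m$, put
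\[
V(a)=\mathrm{span}\Bigl\{\bigl(\mathbf e_i,\ -(\langle\overline x_i,\underline y_j\rangle)_{j\in[c]},\ \overline x_i\bigr):i\in[t]\Bigr\},\qquad
Y(a)=\bigl\{(0,\mathbf e_j,\underline y_j):j\in[c]\bigr\}^\perp .
\]
Then $(V(a),Y(a))\in\EE$. The entries of $y_j$ lie in $[0,p)$, so $Y(a)$ determines each $y_j$ and hence $a$. We may thus regard $\PP$ as a subset of $\EE$.

\begin{example}
For $t=1$, $c=2$ and $Q=p$, we have $x_1=a_{11}+\lfloor\sqrt p\rfloor a_{12}$, $y_1=a_{11}$ and $y_2=a_{12}$. The two digits have entries below $p^{1/2}$ and $p^{1/4}$. The equation $y_2$ separates users with different leading digits. The equation $y_1$ separates users with the same leading digit.
\end{example}

For a second array $a'$, write $x'_{ij},y'_{ij}$ for its vectors, and put $z_{ij}(a,a')=x_{ij}\cdot(y'_{ij}-y_{ij})$.

\begin{lemma}
\label{conflict}
If $a,a'\in\PP$ are distinct and $V(a)\subseteq Y(a')$, then some $z_{ij}(a,a')$ is a multiple of $p$ lying strictly between $-nQ$ and $0$.
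\end{lemma}
\begin{IEEEproof}
Choose $(i,j)$ with $a_{ij}\ne a'_{ij}$ and $i+j$ as large as possible. Write $z=z_{ij}(a,a')$. The higher digits agree, so
\[
x_i-x_{ij}=x'_i-x'_{ij},\qquad y'_j-y_j=y'_{ij}-y_{ij}.
\]
The containment gives $\langle\overline x_i,\underline y'_j-\underline y_j\rangle=0$. Taking traces, $x_i\cdot(y'_{ij}-y_{ij})\equiv0\pmod p$. The third entry of (\ref{type}) gives $(x_i-x_{ij})\cdot(y'_{ij}-y_{ij})\equiv0\pmod p$. Hence $p$ divides $z$. Also $|z|<nQ$ by (\ref{budget}).

It remains to show that $z<0$. Put $L=L_{ij}$, $L'=L'_{ij}$, $\delta=a'_{ij}-a_{ij}$, $\rho=x_{i,j-1}$, $\sigma=y_{i-1,j}$ and $\sigma'=y'_{i-1,j}$. The first two entries of (\ref{type}) give $a_{ij}\cdot\delta=-\|\delta\|^2/2$ and $a_{ij}\cdot(\sigma'-\sigma)=-\delta\cdot\sigma'$. Therefore
\[
z=(La_{ij}+\rho)\cdot(L'\delta+\sigma'-\sigma)=-\tfrac12LL'\|\delta\|^2+\delta\cdot(L'\rho-L\sigma')+\rho\cdot(\sigma'-\sigma).
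\]
The entries of $\rho$ lie in $[0,L)$, and those of $\sigma,\sigma'$ lie in $[0,L')$. Using $\|\delta\|_1\le\|\delta\|^2/4+n$ and $\|\delta\|^2>8n$, we get
\[
\frac z{LL'}\le-\frac{\|\delta\|^2}2+\|\delta\|_1+n\le-\frac{\|\delta\|^2}4+2n<0 ,
\]
as required.
\end{IEEEproof}

\subsection{The transmissions}
By Lemma \ref{conflict}, interference within $\PP$ is confined to a few integer values. We remove these with a polynomial, as in \cite{FrW}. Lubetzky and Stav \cite{LuS} used that method to show that index coding rates depend strongly on the characteristic.

\begin{theorem}
\label{achieve}
Let $\gamma=\gamma(t,c)$.
\begin{itemize}
\item[(a)] Over every field of characteristic other than $p$, there is a linear scheme with $s=1$ and $\log_qg\ge k\gamma-O(1+k/\log p)$.
\item[(b)] If $q=p$, there is a clique cover scheme with $\log_qg\ge k\gamma-O(1+k\log k/\log p)$.
\end{itemize}
\end{theorem}
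\begin{IEEEproof}
For (a), take $Q=p$ and define
\[
f(z)=\prod_{l=1}^{n-1}\Bigl(1+\frac z{pl}\Bigr)=\binom{n-1+z/p}{n-1},\qquad\Psi(a,a')=\prod_{i,j}f\bigl(z_{ij}(a,a')\bigr).
\]
As $f(0)=1$, Lemma \ref{conflict} shows that $\Psi$ fits $\PP$ over $\mathbb Q$. Each row is a polynomial of degree at most $tcn$ in the $tcn$ entries of $a'$. Hence $\rank\Psi\le\binom{2tcn}{tcn}\le4^{tcn}$.

For each prime $p'\ne p$, binomial polynomials map $p'$-adic integers to $p'$-adic integers. So $\Psi$ has entries in $\mathbb Z[1/p]$. Its image in any field of characteristic other than $p$ still fits $\PP$, and has no larger rank. Lemma \ref{cover} and (\ref{count}) now give
\[
g\ge\frac{q^{\gamma m}}{2^{10tcn}\,p^{3tc}\,(1+\ln|\EE|)}.
\]
Here $m=k-t-c$, $2^n=q^{m/\log_2p}$ and $\ln|\EE|\le(t+c)k\ln q$. This proves (a).

For (b), we have $n=m<k$. If $p<n$, uncoded delivery satisfies the claim, since then $k\log k/\log p>k$. Otherwise take $Q=p/n$. No multiple of $p$ lies strictly between $-p$ and $0$, so $\PP$ is an induced matching by Lemma \ref{conflict}. Its size is at least $p^{\gamma m}n^{-\gamma n}2^{-8tcn}p^{-3tc}$, and Lemma \ref{cover} gives the claim.
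\end{IEEEproof}

\section{Analysis of the scheme}
\label{analysis}
Let $R_{\mathrm{lin}}$ be the infimum of the rates of linear schemes over $\mathbb C$, taken over all block lengths. Let $R_{\mathrm{cc}}$ be the least rate of a clique cover scheme.

\begin{theorem}
\label{summary}
Let $\gamma=\gamma(t,c)$. If $\min(t,c)=1$, then
\[
\log_KR_{\mathrm{lin}}=1-\frac\gamma t+O\Bigl(\frac1k+\frac1{\log p}\Bigr).
\]
For all $t,c$, if $q=p$ is prime, then
\[
\log_KR_{\mathrm{cc}}=1-\frac\gamma t+O\Bigl(\frac1k+\frac{\log k}{\log p}\Bigr).
\]
For $t=1$, the main term in both formulas is $2^{-c}$.
\end{theorem}
\begin{IEEEproof}
The best gains lie in $[1,K]$. In that range (\ref{sizes}) gives $\log_KR=1-(\log_qg)/(tk)+O(1/k)$. When $\min(t,c)=1$, the minimum in Theorem \ref{main} equals $\gamma$, so the first formula follows from Theorems \ref{main} and \ref{achieve}(a). The second follows from Theorems \ref{clique} and \ref{achieve}(b).
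\end{IEEEproof}

The first formula applies at a constant uncached fraction. Take $t=1$, and fix $c$ and $\varepsilon>0$. For every fixed $q$ whose characteristic is large enough in terms of $c$ and $\varepsilon$, we have
\[
\Omega(K^{2^{-c}})\le R_{\mathrm{lin}}\le O(K^{2^{-c}+\varepsilon})\qquad\text{as }k\to\infty .
\]
The upper bound uses the caches and the subpacketization of \cite{Kri} unchanged. For odd $p$ it can be realized over ${\mathbb F}_2$, so that every transmission is an XOR of whole subfiles. The restriction on the characteristic in Theorem \ref{achieve}(a) cannot be dropped, by Proposition \ref{anyfield}.

Theorems \ref{clique} and \ref{achieve}(b) also have a purely geometric consequence. For primes $p\ge k^k$, the largest induced matching between $t$-dimensional and codimension-$c$ subspaces of ${\mathbb F}_p^k$ has size $p^{k\gamma(t,c)+O(1)}$. The known estimate for matching vector families is the case $\gamma(1,1)=1/2$. Table \ref{values} lists some of the rate exponents.

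\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$(t,c)$ & $(1,1)$ & $(1,2)$ & $(1,3)$ & $(2,1)$ & $(2,2)$ & $(2,3)$\\
\hline
Delivery of \cite{Kri} & $1$ & $1$ & $1$ & $1$ & $1$ & $1$\\
\hline
Delivery of Theorem \ref{achieve}(a) & $1/2$ & $1/4$ & $1/8$ & $5/8$ & $3/8$ & $7/32$\\
\hline
Lower bound, clique covers & $1/2$ & $1/4$ & $1/8$ & $5/8$ & $3/8$ & $7/32$\\
\hline
Lower bound, linear over $\mathbb C$ & $1/2$ & $1/4$ & $1/8$ & $5/8$ & $1/4$ & $1/8$\\
\hline
\end{tabular}
\caption{Bounds on $\log_KR$ as $k,p\to\infty$}
\label{values}
\end{table}

\section{Conclusion}
With points as users and $F\approx K^c$, the rate of the caching scheme of \cite{Kri} can be lowered to $K^{2^{-c}+o(1)}$ as $k,p\to\infty$, and no linear delivery in characteristic zero has a smaller exponent. For clique covers over large prime fields, we found the exponent for all $t$ and $c$. The lower bounds concern this caching scheme only. Other schemes, such as those built from Ruzsa--Szemer\'edi graphs \cite{STD}, reach any positive rate exponent with $F=K$.

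Three gaps remain. For $t,c\ge2$, Theorem \ref{main} does not meet the construction. For a fixed $p$, the construction loses $O(1/\log p)$ in the exponent, and this makes it uninformative for small $p$. Finally, for linear delivery over a fixed finite field we have only Proposition \ref{anyfield}, and we prove no lower bound for nonlinear delivery.

\appendices
\section{Proof of Lemma \ref{key}}
\label{app}
Put $\kappa_j=4^{-j}$ and $\eta=\kappa_c/(2\ell)$, so that $C=2\ell^2q^{2tc}/\eta$. We construct the $B_Y$ in order of increasing codimension. Write
\[
P_Y=\sum_{Z\supseteq Y}B_Z,\qquad P_Y^-=\sum_{Z\supsetneq Y}B_Z,
\]
and define Hermitian matrices $H_Y$ recursively by
\begin{equation}
\label{mobius}
\sum_{Z\supseteq Y}H_Z=P_YA_YP_Y .
\end{equation}
We maintain the inequality
\begin{equation}
\label{inv}
H_Y\succeq\kappa_jB_Y-\eta P_Y^-,\qquad j=\codim Y .
\end{equation}
For $Y=\fq^k$ take $B_Y=A_Y^{-1}$. Then $H_Y=B_Y$ and (\ref{inv}) holds. Also $\tau(G_0)=\tr(A_Y^{-1}(A_Y-I))\le r$.

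\textit{Step 1: construction of $B_Y$.}
Let $\codim Y=j\ge1$. Write $\kappa=\kappa_j$ and $P=P_Y^-$, which is positive definite. Put
\[
E_Y=PA_YP-\sum_{Z\supsetneq Y}H_Z,\qquad A=P^{1/2}A_YP^{1/2},\qquad E=P^{-1/2}E_YP^{-1/2}.
\]
Summing (\ref{inv}) over $Z\supsetneq Y$ gives $\sum_{Z\supsetneq Y}H_Z\succeq(\kappa_{j-1}-\ell\eta)P\succeq2\kappa P$. Equivalently,
\begin{equation}
\label{gap}
A-E\succeq2\kappa I .
\end{equation}
Let
\[
A_0=(\kappa I-A)_+,\qquad B_1=A_0A^{-1},\qquad\Lambda=A+A_0-\tfrac\kappa2I .
\]
These are functions of the positive definite matrix $A$. Checking eigenvalues shows that $B_1\succeq0$, $\Lambda\succeq\frac\kappa2I$, $\Lambda\succeq\frac12A$ and $(A_0-\kappa I)B_1=-A_0$. Next let
\[
B_2=\frac1{4\eta}\int_0^\infty\exp(-z\Lambda)\,E^2\exp(-z\Lambda)\,dz\succeq0 .
\]
This solves the Lyapunov equation $\Lambda B_2+B_2\Lambda=E^2/(4\eta)$. Set $B=B_1+B_2$ and $B_Y=P^{1/2}BP^{1/2}$. Every operation used is continuous in $w$.

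Expanding, with $AB_1=B_1A=A_0$, we find
\begin{align*}
AB+BA+BAB-\kappa B&=\bigl(2A_0+(A_0-\kappa I)B_1\bigr)+(\Lambda B_2+B_2\Lambda)+B_2AB_2\\
&=A_0+\frac{E^2}{4\eta}+B_2AB_2\ \succeq\ \frac{E^2}{4\eta}.
\end{align*}
By (\ref{mobius}), it follows that
\[
P^{-1/2}H_YP^{-1/2}=(I+B)A(I+B)-(A-E)\succeq\kappa B+E+\frac{E^2}{4\eta}\succeq\kappa B-\eta I .
\]
This is (\ref{inv}) for $Y$.

\textit{Step 2: properties (a) and (b).}
If $\codim Y=c$, then (\ref{mobius}) and (\ref{inv}) give $P_YA_YP_Y\succeq(\kappa_c-\ell\eta)P_Y=\frac12\kappa_cP_Y$. Thus $A_Y\succeq\frac12\kappa_cP_Y^{-1}$, which is (a).

The subspace $\bigcap_x\ker w_x$ and its orthogonal complement are invariant under every matrix in the construction. On the former, every $A_Z$ is the identity, and so are $B_{\fq^k}$ and $H_{\fq^k}$. By induction, each later step has $P=A=I$ and $E=A_0=0$ there, so $B_Y=H_Y=0$ there. This is (b).

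\textit{Step 3: the size of one $B_Y$.}
By (\ref{gap}), a unit eigenvector $a$ of $A$ with eigenvalue below $\kappa$ has $a^\dagger Ea<-\kappa$. Hence $A$ has at most $\|E\|_2^2/\kappa^2$ such eigenvalues, and $\tr A_0\le\|E\|_2^2/\kappa$. Also $\tr(B_2A)\le2\tr(B_2\Lambda)=\|E\|_2^2/(4\eta)$. Since $\kappa\ge2\eta$,
\begin{equation}
\label{cost}
\tr(B_YA_Y)=\tr A_0+\tr(B_2A)\le\|E\|_2^2/\eta .
\end{equation}

\textit{Step 4: summation over $Y$.}
Take the Fourier expansion
\[
w_x^\dagger w_x=\sum_{\xi\in\mathcal X}\widehat A(\xi)\,\psi\Bigl(\sum_{i=1}^t\langle\xi_i,x_i\rangle\Bigr),
\]
and let $\xi^\perp=\{\xi_1,\dots,\xi_t\}^\perp$. Then $A_Y=I+\sum_{\xi^\perp\supseteq Y}\widehat A(\xi)$. Give the product $B_ZB_{Z'}$ the label $Z\cap Z'$, and give $B_Z\widehat A(\xi)B_{Z'}$ the label $Z\cap Z'\cap\xi^\perp$. The matrix $P_YA_YP_Y$ is the sum of the products whose label contains $Y$. By (\ref{mobius}) and induction, $H_Y$ is the sum of those whose label equals $Y$.

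A product whose label strictly contains $Y$ has $Z,Z'\supsetneq Y$, so it occurs in $PA_YP$. Subtracting these products leaves
\[
E_Y=\sum_{Z,Z'\supsetneq Y}B_Z\bigl(\mathbf 1[Z\cap Z'=Y]\,I+\Delta_{Z\cap Z',Y}\bigr)B_{Z'},\qquad
\Delta_{Z_0,Y}=\sum_{\xi:\ Z_0\cap\xi^\perp=Y}\widehat A(\xi).
\]
There are at most $\ell^2$ pairs $(Z,Z')$, and $\|P^{-1/2}B_Z^{1/2}\|\le1$ because $B_Z\preceq P$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{split}
\|E\|_2^2\le2\ell^2\sum_{Z,Z'\supsetneq Y}\Bigl(\mathbf 1[Z\cap Z'=Y]\tr(B_ZB_{Z'})+\bigl\|B_Z^{1/2}\Delta_{Z\cap Z',Y}B_{Z'}^{1/2}\bigr\|_2^2\Bigr).
\end{equation}
We sum (\ref{split}) over all $Y$ of codimension $j$. Recall that a product of two positive semidefinite matrices has nonnegative trace. In the first term, the pair $(Z,Z')$ determines $Y$, and neither subspace is $\fq^k$. These terms therefore total at most $\tr G_{j-1,\infty}^2$.

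For the second term, fix a pair $(Z,Z')$ that occurs and put $Z_0=Z\cap Z'$. The subspace $Z_0\cap\xi^\perp$ depends only on the character that $\xi$ induces on $Z_0^t$. Thus $\Delta_{Z_0,Y}$ is a sum of Fourier coefficients of the restriction of $x\mapsto w_x^\dagger w_x$ to $Z_0^t$. The characters involved are trivial on $Y^t$, so there are at most $q^{tc}$ of them. Different $Y$ involve different characters. The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align*}
\sum_Y\bigl\|B_Z^{1/2}\Delta_{Z_0,Y}B_{Z'}^{1/2}\bigr\|_2^2
&\le q^{tc}\avg_{x\in Z_0^t}\bigl\|B_Z^{1/2}w_x^\dagger w_xB_{Z'}^{1/2}\bigr\|_2^2\\
&\le q^{2tc}\avg_{x\in\mathcal X}\mathbf 1[x\in Z^t]\,\mathbf 1[x\in Z'^t]\,\tr\bigl(w_xB_Zw_x^\dagger\,w_xB_{Z'}w_x^\dagger\bigr),
\end{align*}
where the last line uses $\codim Z_0\le c$. Summed over $Z$ and $Z'$, this is at most $q^{2tc}\avg_x\tr G_{j-1,x}^2$. Together with (\ref{cost}) and (\ref{split}), we obtain
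\[
\sum_{\codim Y=j}\tr(B_YA_Y)\le\frac{2\ell^2q^{2tc}}\eta\,\tau(G_{j-1}^2)=C\,\tau(G_{j-1}^2).
\]
Finally,
\[
\tau(G_j)-\tau(G_{j-1})=\sum_{\codim Y=j}\Bigl(\tr B_Y+q^{-tj}\avg_{x\in Y^t}\tr(w_xB_Yw_x^\dagger)\Bigr)\le\sum_{\codim Y=j}\tr(B_YA_Y).
\]
This proves (c). \hfill$\blacksquare$

\end{document}
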